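\documentclass{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\g}{\gamma}
\newcommand{\e}{\varepsilon}
\newcommand{\Lip}{{\rm Lip}}
\newcommand{\Lipo}{{\rm Lip}_0(X,Y)}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}

\begin{document}

\title[Lipschitz functions and random sums]
{An elementary proof of the van Neerven--Veraar theorem on Lipschitz
functions and random sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Lipschitz functions, type 2, cotype 2, Gaussian sums,
orthonormal sequences}

\subjclass[2020]{Primary: 46B09, Secondary: 46C15}


\begin{abstract}
Let $X$ be an infinite-dimensional Banach space and $Y$ a nonzero Banach
space. Van Neerven and Veraar proved that the Lipschitz functions $f:X\to Y$
with $f(0)=0$ act on Gaussian sums, with a bound proportional to their
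Lipschitz constants, exactly when $X$ has cotype $2$ and $Y$ has type $2$, and
that this remains true if the summands may be rescaled. We give a short proof
of their theorem, with the same constants, which uses neither Dvoretzky's
theorem nor the reduction of type $2$ to vectors of equal norm. The proof
works unchanged for every real orthonormal sequence of random variables, with
type and cotype taken relative to that sequence.
\end{abstract}

\maketitle

Throughout, $X$ and $Y$ are real Banach spaces; complex spaces are regarded as
real ones. We write $\Lipo$ for the space of Lipschitz functions $f:X\to Y$
which vanish at the origin, and $\|f\|_\Lip$ for the Lipschitz constant of $f$.
Let $(\g_j)_{j\ge1}$ be independent real standard Gaussian variables. The
spaces $Y$ and $X$ have type $2$ and cotype $2$, respectively, if the least
constants $T_2^\g(Y)$ and $C_2^\g(X)$ for which
\[
\E\Big\|\sum_{j=1}^n\g_jy_j\Big\|^2\le T_2^\g(Y)^2\sum_{j=1}^n\|y_j\|^2,
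\qquad
\sum_{j=1}^n\|x_j\|^2\le C_2^\g(X)^2\,\E\Big\|\sum_{j=1}^n\g_jx_j\Big\|^2
\]
hold for all finite sequences are finite. The purpose of this note is to give
an elementary proof of the following result of van Neerven and Veraar
\cite[Theorem 1]{NV}.

\begin{theorem}\label{thm:main}
Suppose that $\dim X=\infty$ and $\dim Y\ge1$. Then the three conditions below
are equivalent.
\begin{enumerate}
\item[(i)] There is a constant $K$ such that
\[
\Big(\E\Big\|\sum_{j=1}^n\g_ja_j^{-1}f_j(a_jx_j)\Big\|^2\Big)^{\frac12}
\le K\max_{1\le j\le n}\|f_j\|_\Lip
\Big(\E\Big\|\sum_{j=1}^n\g_jx_j\Big\|^2\Big)^{\frac12}
\]
whenever $n\ge1$, $x_j\in X$, $a_j>0$ and $f_j\in\Lipo$.

\item[(ii)] There is a constant $K$ such that, given $n\ge 1$ and
$x_1,\dots,x_n\in X$, one can find $a_1,\dots,a_n>0$ for which every
$f\in\Lipo$ satisfies
\[
\Big(\E\Big\|\sum_{j=1}^n\g_ja_j^{-1}f(a_jx_j)\Big\|^2\Big)^{\frac12}
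\le K\|f\|_\Lip\Big(\E\Big\|\sum_{j=1}^n\g_jx_j\Big\|^2\Big)^{\frac12}.
\]

\item[(iii)] The space $X$ is of cotype $2$ and the space $Y$ is of type $2$.
\end{enumerate}
Any constant $K$ as in {\rm(i)} or {\rm(ii)} satisfies $C_2^\g(X)\le K$ and
$T_2^\g(Y)\le\sqrt2K$.
\end{theorem}

Only the estimate for $T_2^\g(Y)$ requires work. We obtain it by testing (ii)
on multiples of independent copies of one Gaussian vector in $X$. Beyond the
Hahn--Banach theorem, the one tool we quote is the Gaussian Poincar\'e
inequality \cite[Section 3.7]{BLM}: if $g$ is a standard Gaussian vector in
$\R^N$ and $F:\R^N\to\R$ is Lipschitz for the Euclidean norm $|\cdot|$, then
\begin{equation}\label{poincare}
\operatorname{Var}F(g)\le\|F\|_\Lip^2.
\end{equation}
A version which suffices here is derived in a few lines after the proof.

\begin{proof}
(i)$\Rightarrow$(ii): Take $f_j=f$ and $a_j=1$.

(ii)$\Rightarrow$(iii): If $f\in\Lipo$ is positively homogeneous, the scalars
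$a_j$ cancel, and (ii) says that for all $x_1,\dots,x_n\in X$,
\begin{equation}\label{hom}
\E\Big\|\sum_{j=1}^n\g_jf(x_j)\Big\|^2
\le K^2\|f\|_\Lip^2\,\E\Big\|\sum_{j=1}^n\g_jx_j\Big\|^2 .
\end{equation}
For $f(x)=\|x\|z$, with $z$ a unit vector of $Y$, the left-hand side equals
$\sum_j\|x_j\|^2$. Hence $C_2^\g(X)\le K$.

Now fix $y_1,\dots,y_n\in Y$. Appending a zero vector if necessary, we may
assume $n\ge2$. Write $y_j=t_jz_j$ with $t_j=\|y_j\|$ and $\|z_j\|=1$.

\smallskip
{\em Step 1}. Let us say that $v_1,\dots,v_n\in X$ have {\em margin} $c>0$ if
there are functionals $x_{jk}^*\in X^*$ such that
\[
\|x_{jk}^*\|\le1,\qquad x_{kj}^*=-x_{jk}^*,\qquad
\lb v_j,x_{jk}^*\rb\ge c\qquad(j\ne k).
\]
We show that such vectors satisfy
\begin{equation}\label{key}
c^2\,\E\Big\|\sum_{j=1}^n\g_jy_j\Big\|^2
\le K^2\,\E\Big\|\sum_{j=1}^n\g_jt_jv_j\Big\|^2 .
\end{equation}
With $s^+=\max\{s,0\}$, put
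\begin{equation}\label{deff}
\varphi_j(x):=\min_{k\ne j}\,\lb x,x_{jk}^*\rb^+,\qquad
f(x):=\sum_{j=1}^n\frac{\varphi_j(x)}{\varphi_j(v_j)}\,z_j .
\end{equation}
Each $\varphi_j$ is positively homogeneous and $1$-Lipschitz, and
$\varphi_j(v_j)\ge c$. Since $x_{kj}^*=-x_{jk}^*$, at most one $\varphi_j$ is
nonzero at any point. In particular $f(t_jv_j)=y_j$. If $\varphi_j(x)>0$ and
$\varphi_k(x')>0$ for some $j\ne k$, then
\[
c\|f(x)-f(x')\|\le\varphi_j(x)+\varphi_k(x')
\le\lb x-x',x_{jk}^*\rb\le\|x-x'\|.
\]
For any other pair $x,x'$, at most one index $j$ contributes to $f(x)$ and
$f(x')$, and the same bound holds because $\varphi_j$ is $1$-Lipschitz. Thus
$\|f\|_\Lip\le1/c$, and \eqref{hom} with $x_j=t_jv_j$ gives \eqref{key}.

\smallskip
{\em Step 2}. Given $\e>0$, we find $N\ge 1$ and a linear map $u$ from
Euclidean $\R^N$ into $X$ such that, for a standard Gaussian vector $g$ in
$\R^N$,
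\begin{equation}\label{flat}
\E\|ug\|=1,\qquad\|u\|\le\e .
\end{equation}
Fix an $N$-dimensional subspace $X_0$ of $X$, with a basis in which to compute
determinants. The linear maps $u:\R^N\to X_0$ with $\E\|ug\|=1$ form a compact
set; choose one which maximizes $|\det u|$. By scaling, every linear
$w:\R^N\to X_0$ then satisfies $\E\|wg\|\ge|\det w/\det u|^{1/N}$.

After an orthogonal change of variables we may assume $\|u\|=\|ue_1\|$. Let
$\eta$ be the first coordinate of $g$ and write $ug=V+W$ with $V=\eta\,ue_1$,
so that $V$ and $W$ are independent and symmetric. Halving the first column of
$u$ halves the determinant, and therefore
\[
2^{-1/N}\le\E\|\tfrac12V+W\|\le\tfrac12\big(1+\E\|W\|\big).
\]
Using symmetry, the triangle inequality, and then Jensen's inequality in $W$
together with this lower bound for $\E\|W\|$, we get
\[
\begin{aligned}
1=\tfrac12\E\big(\|V+W\|+\|V-W\|\big)
&\ge\E\max\big\{\|V\|,\|W\|\big\}\\
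&\ge\E\max\big\{\|u\|\,|\eta|,\ 2^{1-1/N}-1\big\}.
\end{aligned}
\]
Since $2^{1-1/N}-1\to1$ and $\E\max\{\e|\eta|,1\}>1$, this forces $\|u\|\le\e$
for large $N$.

\smallskip
{\em Step 3}. Let $u$ be as in \eqref{flat}. The function $F(s):=\|us\|$ is
convex and $\e$-Lipschitz, so it is differentiable almost everywhere, with
$|\nabla F|\le\e$. Moreover $\E F(g)=1$, and $\operatorname{Var}F(g)\le\e^2$ by
\eqref{poincare}. Let $g_1,\dots,g_n$ be independent copies of $g$, independent
of the $\g_j$, and put $v_j:=ug_j$.

For each outcome and each $j<k$, choose a norm one functional $x_{jk}^*$ with
$\lb v_j-v_k,x_{jk}^*\rb=\|v_j-v_k\|$, and put $x_{kj}^*:=-x_{jk}^*$. The same
identity then holds for all $j\ne k$. For such a pair,
\[
h:=(g_j-g_k)/\sqrt2\quad\text{and}\quad h':=(g_j+g_k)/\sqrt2
\]
are independent standard Gaussian vectors. The function
$s\mapsto F(s)-\lb us,x_{jk}^*\rb$ is nonnegative and vanishes at $h$, so
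almost surely $u^*x_{jk}^*=\nabla F(h)$. As $\sqrt2g_j=h+h'$, it follows that
almost surely
\begin{equation}\label{split}
\sqrt2\,\lb v_j,x_{jk}^*\rb=F(h)+\nabla F(h)\cdot h' .
\end{equation}
The right-hand side is a random variable at distance at most $2\e$ from $1$ in
$L^2$, because
\[
\E|F(h)-1|^2\le\e^2,\qquad
\E|\nabla F(h)\cdot h'|^2=\E|\nabla F(h)|^2\le\e^2 .
\]
Fix $0<\theta<1$. By Chebyshev's inequality, $v_1,\dots,v_n$ have margin
$\theta/\sqrt2$ on an event of probability at least
$1-4n^2\e^2(1-\theta)^{-2}$. Integrating \eqref{key} over this event gives
\[
\Big(1-\frac{4n^2\e^2}{(1-\theta)^2}\Big)\frac{\theta^2}{2}\,
\E\Big\|\sum_{j=1}^n\g_jy_j\Big\|^2
\le K^2\,\E\Big\|u\sum_{j=1}^n\g_jt_jg_j\Big\|^2 .
\]
Conditionally on the $\g_j$, the vector $\sum_j\g_jt_jg_j$ is distributed as
$(\sum_j\g_j^2t_j^2)^{1/2}g$. Hence
\begin{equation}\label{upper}
\E\Big\|u\sum_{j=1}^n\g_jt_jg_j\Big\|^2
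=\E\|ug\|^2\sum_{j=1}^nt_j^2\,\E\g_j^2
\le(1+\e^2)\sum_{j=1}^n\|y_j\|^2 .
\end{equation}
Letting first $\e\downarrow0$ and then $\theta\uparrow1$, we conclude that
$T_2^\g(Y)\le\sqrt2K$.

\smallskip
(iii)$\Rightarrow$(i): Put $L:=\max_j\|f_j\|_\Lip$. Since
$\|a_j^{-1}f_j(a_jx_j)\|\le L\|x_j\|$,
\[
\begin{aligned}
\E\Big\|\sum_{j=1}^n\g_ja_j^{-1}f_j(a_jx_j)\Big\|^2
&\le T_2^\g(Y)^2L^2\sum_{j=1}^n\|x_j\|^2\\
&\le T_2^\g(Y)^2C_2^\g(X)^2L^2\,\E\Big\|\sum_{j=1}^n\g_jx_j\Big\|^2 .
\end{aligned}
\]
So (i) holds with $K=T_2^\g(Y)C_2^\g(X)$.
\end{proof}

An additional absolute constant in \eqref{poincare} would not affect the
conclusion, since $\e$ tends to $0$. In that form the inequality follows from
the rotation argument of Maurey and Pisier \cite{Pi}. Let $g'$ be an
independent copy of $g$ and put $G(\tau):=g\cos\tau+g'\sin\tau$. For each
$\tau$, the vectors $G(\tau)$ and $\dot G(\tau)$ are independent and standard
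Gaussian. Thus in the almost sure identity
\[
F(g')-F(g)=\int_0^{\pi/2}\nabla F(G(\tau))\cdot\dot G(\tau)\,d\tau
\]
the integrand has $L^2$-norm at most $\|F\|_\Lip$, and so
$\operatorname{Var}F(g)\le(\pi/2)^2\|F\|_\Lip^2$.

Let us compare the argument with the original one. The two easy implications
and the cotype estimate are as in \cite{NV}. For the type estimate, van Neerven
and Veraar first pass to vectors $y_j$ of equal norm, using a result recorded
in \cite{Ja}. They then take an almost Euclidean subspace from Dvoretzky's
theorem \cite{Dv}, show that certain cones around its basis vectors are
disjoint, and glue rescaled bump functions supported in these cones. The idea
of mapping disjoint cones to the rays through the $y_j$ is theirs, and so is
the use of homogeneity to remove the $a_j$, which appears in the proof of
\cite[Theorem 2]{NV} at the price of a larger constant.

The first simplification is formula \eqref{deff}. It is homogeneous, it handles
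unequal norms, and both disjointness and the Lipschitz bound come from the one
relation $x_{kj}^*=-x_{jk}^*$. Indeed, a reader who grants Dvoretzky's theorem,
as \cite{NV} does, may stop after Step 1. That theorem provides a linear
$T:\R^n\to X$ with $|s|\le\|Ts\|\le(1+\e)|s|$. Hahn--Banach extensions of the
functionals $Ts\mapsto(s_j-s_k)/\sqrt2$, $j<k$, show that the vectors
$v_j=Te_j$ have margin $1/\sqrt2$, and \eqref{key} yields
$T_2^\g(Y)\le\sqrt2K(1+\e)$.

The second simplification is that no Euclidean subspace is needed. Inequality
\eqref{key} asks for one functional per pair of vectors, supplied by
\eqref{split}, and for an upper estimate on average, supplied by the identity
in \eqref{upper}. The tools used for this are known. The existence of $u$ as in
\eqref{flat} is classical and is usually derived from the Dvoretzky--Rogers
lemma \cite{DR}. The extremal choice in Step 2 is a first moment version of the
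$\ell$-position \cite{FT,Le}. Paouris and Valettas \cite[Section 3]{PV} combine
the Dvoretzky--Rogers lemma with the inequalities of Poincar\'e and Chebyshev
and a net argument to prove Dvoretzky's theorem, and Step 3 applies these two
inequalities in the same way.

\medskip
We turn to other random variables. For a sequence $\xi=(\xi_j)_{j\ge1}$ of
square integrable real random variables, define $T_2^\xi(Y)$ and $C_2^\xi(X)$
by writing $\xi_j$ for $\g_j$ in the definitions above. For i.i.d.\ symmetric
variables the next result is contained in \cite[Theorem 2]{NV}, with
$1+2\sqrt2$ in place of $\sqrt2$.\footnote{A separate remark in \cite{NV}
states the value $2/\sqrt\pi$ for Rademacher variables. We do not claim that
value. The comparison of Rademacher and Gaussian type quoted in its support
costs a factor $\sqrt{\pi/2}$, which turns $\sqrt2$ into $\sqrt\pi$.}

\begin{theorem}\label{thm:orth}
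Suppose that $\dim X=\infty$ and $\dim Y\ge1$, and let $\xi=(\xi_j)_{j\ge1}$ be
an orthonormal sequence of real random variables. Then the three conditions
below are equivalent.
\begin{enumerate}
\item[(i)] Condition {\rm(i)} of Theorem \ref{thm:main} holds with $\xi_j$ in
place of $\g_j$.
\item[(ii)] Condition {\rm(ii)} of Theorem \ref{thm:main} holds with $\xi_j$ in
place of $\g_j$, where the scalars $a_j$ may now depend on $f$ as well.
\item[(iii)] Both $C_2^\xi(X)$ and $T_2^\xi(Y)$ are finite.
\end{enumerate}
Any constant $K$ as in {\rm(i)} or {\rm(ii)} satisfies $C_2^\xi(X)\le K$ and
$T_2^\xi(Y)\le\sqrt2K$.
\end{theorem}

\begin{proof}
The proof of Theorem \ref{thm:main} used (ii) only through \eqref{hom}, where
the $a_j$ cancel however they are chosen. It used the distribution of the
$\g_j$ only through the identity
$\E|\sum_j\g_j\|x_j\||^2=\sum_j\|x_j\|^2$ in the cotype estimate and through
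$\E\g_j^2=1$ in \eqref{upper}. Both identities hold for $\xi$. The auxiliary
vectors $g_j$ remain Gaussian.
\end{proof}

As an application we recover the characterization of Hilbert spaces in
\cite{NV}, where the variables are assumed to be symmetric with finite moments
of all orders. As in that paper we rely on Kwapie\'n's theorem \cite{Kw}: a
Banach space $X$ for which $T_2^\g(X)$ and $C_2^\g(X)$ are finite is isomorphic
to a Hilbert space. We pass from $\xi$ to Gaussian variables by the central
limit theorem, a device also taken from \cite{Kw}, and for this two moments are
enough.

\begin{theorem}\label{thm:hilbert}
Let $(\xi_j)_{j\ge1}$ be i.i.d.\ real random variables with mean $0$ and
variance $1$. A Banach space $X$ is isomorphic to a Hilbert space if and only
if there is a constant $K$ such that
\[
\Big(\E\Big\|\sum_{j=1}^n\xi_jf(x_j)\Big\|^2\Big)^{\frac12}
\le K\|f\|_\Lip\Big(\E\Big\|\sum_{j=1}^n\xi_jx_j\Big\|^2\Big)^{\frac12}
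\]
whenever $f\in\Lip_0(X,X)$, $n\ge1$ and $x_1,\dots,x_n\in X$.
\end{theorem}

\begin{proof}
For a Hilbertian norm the inequality holds with $K=1$ by orthogonality, and an
equivalent norm only changes $K$. For the converse we may assume
$\dim X=\infty$. Theorem \ref{thm:orth}, with $Y=X$ and $a_j=1$, shows that
$T_2^\xi(X)$ and $C_2^\xi(X)$ are finite. Apply the two defining inequalities
to the sequence in which each $x_j/\sqrt m$ is repeated $m$ times. With
$S_{m,j}:=m^{-1/2}\sum_{i=1}^m\xi_{(j-1)m+i}$ this gives
\[
C_2^\xi(X)^{-2}\sum_{j=1}^n\|x_j\|^2
\le\E\Big\|\sum_{j=1}^nS_{m,j}x_j\Big\|^2
\le T_2^\xi(X)^2\sum_{j=1}^n\|x_j\|^2 .
\]
As $m\to\infty$, the vectors $S_m=(S_{m,j})_{j=1}^n$ converge in distribution
to $(\g_j)_{j=1}^n$. Since $\E|S_m|^2=n=\E\sum_j\g_j^2$, the variables
$|S_m|^2$ are uniformly integrable. Hence the middle term tends to
$\E\|\sum_j\g_jx_j\|^2$. It follows that $T_2^\g(X)\le T_2^\xi(X)$ and
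$C_2^\g(X)\le C_2^\xi(X)$, and Kwapie\'n's theorem applies.
\end{proof}

\end{document}
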